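# Feasibility patterns of a penalty algorithm with non-coercive penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

The penalty algorithm of Gonzaga and Castillo doubles its weight exactly at infeasible iterates. We ask in which orders feasible and infeasible iterates can occur. We assume exact minimizations with a fixed tie-breaking rule and a bounded relaxed feasible set. In place of the Mangasarian-Fromovitz condition, we only require that some solution be a limit of strictly feasible points.

For analytic problems and semialgebraic penalties the answer is complete: there are *coprime* integers $0\le p<q$ such that eventually exactly $p$ of any $q$ consecutive iterates are infeasible, and every sequence with this property occurs for a polynomial problem. The iterates converge R-linearly to a cycle of $q$ solutions, which can all be distinct. We bound $p/q$ by Hölder exponents of the value function. For the penalty $\log(1+e^t)$, polynomial problems produce aperiodic patterns of every frequency in $(0,1)$.

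## 1 Introduction

We study the problem

$$(P)\qquad \text{minimize } f_0(x)\quad\text{subject to } f_i(x)\le 0,\quad i=1,\dots,m,$$

with continuous functions $f_i:\mathbb R^n\to\mathbb R$. Gonzaga and Castillo [10] solve it by minimizing the functions

$$f_{\beta,r}(x)=f_0(x)+\beta r\sum_{i=1}^m\theta\Big(\frac{f_i(x)}{r}\Big),$$

where $\theta$ is a smoothing of $t^+=\max\{0,t\}$. After each minimization they halve $r$, and they double $\beta$ if the minimizer $x^k$ is infeasible. Write $w_k=1$ when $x^k$ is infeasible and $w_k=0$ otherwise. We call $w=(w_k)_{k\ge0}$ the *pattern* of the run.

They prove that under the Mangasarian-Fromovitz condition the pattern ends in zeros. They also give an example that oscillates first, with pattern $0110000\dots$. This suggests a question: which patterns are possible, with or without a constraint qualification?

Say that $w$ has *type* $p/q$, where $0\le p<q$ are coprime integers, if

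$$w_k+w_{k+1}+\dots+w_{k+q-1}=p\quad\text{for all large }k.$$

Such a sequence is eventually periodic, with least period $q$. Type $0/1$ means that it ends in zeros.

Our main result (Theorems 3.2 and 4.1) holds under the hypotheses of Sect. 2, for any fixed semialgebraic $\theta$:

*A binary sequence is the pattern of an analytic problem if and only if it has a type. Polynomial problems in two variables already produce all of them.*

Thus the algorithm can repeat $11000$ forever, or $10100$, but it can never repeat $1100$ forever. At a Kuhn-Tucker cusp it ends up repeating $110$. The integer $q$ also governs the iterates: they converge along each residue class modulo $q$, and the $q$ limits can be distinct.

The frequency $p/q$ is the exponent with which $\beta$ grows as a function of $1/r$. We bound it in terms of the value function, and compute it exactly for one constraint. Some hypothesis on $\theta$ is needed for periodicity. For $\log(1+e^t)$ the frequency still exists, but it can be irrational.

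**Comparison with other works.** These penalties go back to Xavier [14] and to Auslender, Cominetti and Haddou [1], among others. The closest continuation of [10] known to us is by Liu, Wang and Zhao [12]. They allow stationary points instead of minimizers, and obtain type $0/1$ under a generalized Mangasarian-Fromovitz condition. Wang, Zhao, Zhou and Lian [13] relate the convergence of such methods to the value function. Birgin et al. [3] treat problems on manifolds, and De Marchi and Themelis [7] analyze a related two-parameter method for non-convex problems. We know of no earlier description of the pattern when infinitely many iterates are infeasible.

Burke [5] showed that exact penalization is equivalent to calmness, a one-sided Lipschitz property of the value function. Dedieu [6] used fractional exponents to penalize subanalytic problems. Our bounds on the frequency use comparisons of the same kind. Bolte, Hochart and Pauwels [4] restore the qualification condition in semialgebraic problems by perturbing the constraints, whereas we leave the problem unchanged.

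O-minimality was used to prove convergence of central paths by Graña Drummond and Peterzil [11], and in the non-convex case by Basu and Mohammad-Nezhad [2]. We borrow this argument for our last step. It concerns one prescribed curve of parameters. Here the parameters are chosen by feedback, and we must first prove that they settle on finitely many curves.

Sect. 2 contains the hypotheses. Sect. 3 restricts the possible patterns, Sect. 4 constructs them, and Sect. 5 answers the question for convex problems.

## 2 Problem and algorithm

Throughout, $\theta$ is convex and differentiable, with $\theta'(0)>0$, $\lim_{t\to-\infty}\theta(t)=0$ and $\lim_{t\to+\infty}\theta(t)/t=1$. Then $\theta\ge0$, and $\theta'$ is continuous with values in $[0,1]$. The numbers $\theta_0=\theta(0)$ and $\theta_1=\theta'(0)$ are positive, and convexity gives

$$\theta_0+\theta_1t\le\theta(t)\le\theta_0+t^+,\qquad t\,\theta'(-t)\le\theta_0. \tag{1}$$

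Three of the four penalties listed in [10] are semialgebraic: the hyperbolic penalty $(t+\sqrt{t^2+4})/2$ and two piecewise polynomials. The fourth is $\log(1+e^t)$.

Let $g=\max_{1\le i\le m}f_i$, and call $x$ *interior* if $g(x)<0$. All problems in this paper, including those we construct, satisfy:

(H0) $f_{\beta,r}$ has a minimizer for all $\beta\ge1$ and $r\in(0,1]$.

(H1) The set $\{x\mid g(x)\le\bar t\,\}$ is bounded for some $\bar t>0$.

(H2) Some optimal solution is a limit of interior points.

The first two hypotheses come from [10]. The third is weaker than the Mangasarian-Fromovitz condition and does not imply that multipliers exist. We call the problem *tame* if each $f_i$ is real analytic or semialgebraic. The optimal value is denoted by $v^*$.

**Algorithm 2.1** ([10]). *Data:* $\beta_0=r_0=1$. For $k=0,1,\dots$:

- compute a global minimizer $x^k$ of $f_{\beta_k,r_k}$;
- set $w_k=1$ if $g(x^k)>0$, and $w_k=0$ otherwise;
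- set $r_{k+1}=r_k/2$ and $\beta_{k+1}=2^{w_k}\beta_k$.

To make the pattern well defined, we take the lexicographically smallest among the minimizers of least Euclidean norm. The patterns constructed in Sects. 4 and 5 do not depend on this rule. We write

$$N_k=\sum_{j<k}w_j,\qquad\text{so that}\qquad \beta_k=2^{N_k},\quad r_k=2^{-k},\quad \mu_k:=\beta_kr_k\le1.$$

Except for its last assertion, the next lemma is essentially [10, Lemmas 3.2 and 3.3].

**Lemma 2.2** *The sequence $(x^k)$ is bounded, $g(x^k)^+\to0$, and all accumulation points are optimal. Infinitely many iterates are feasible.*

*Proof.* Comparing $x^k$ with an optimal solution and using (1),

$$f_0(x^k)+\theta_1\beta_k\,g(x^k)^+\le v^*+m\theta_0\mu_k.$$

Since $f_{1,1}$ is bounded below, so is $f_0+mg^+$. Hence $(\theta_1\beta_k-m)g(x^k)^+$ is bounded above. Either $\beta_k\to\infty$ or the iterates are eventually feasible, and in both cases $g(x^k)^+\to0$. By (H1) the sequence is bounded. Its accumulation points are feasible, so $\liminf f_0(x^k)\ge v^*$.

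For interior $\tilde x$ we have $f_{\beta_k,r_k}(\tilde x)\to f_0(\tilde x)$, so (H2) gives $\limsup f_{\beta_k,r_k}(x^k)\le v^*$. Therefore $f_0(x^k)\to v^*$ and $f_{\beta_k,r_k}(x^k)-f_0(x^k)\to0$. At an infeasible iterate this difference is at least $\theta_0\mu_k$. If all late iterates were infeasible, $\mu_k$ would be eventually constant, a contradiction. □

**Definable functions.** We use the following facts on o-minimal structures [8, 9].

(D1) A definable subset of $\mathbb R$ is a finite union of points and intervals. Sets described from definable sets by first-order formulas are definable.

(D2) (Cell decomposition.) If $A\subset(0,1]\times(0,\infty)$ is definable, there are $\bar r>0$ and definable functions $0<h_1<\dots<h_l$ on $(0,\bar r)$ such that the indicator of $A$ is constant on each *band* $\{(r,\beta)\mid r<\bar r,\ h_j(r)<\beta<h_{j+1}(r)\}$, $j=0,\dots,l$. Here $h_0=0$ and $h_{l+1}=\infty$.

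(D3) Semialgebraic functions, and restrictions of analytic functions to compact boxes, are definable in the o-minimal structure $\mathbb R_{\rm an}$. A function on $(0,\bar r)$ definable in $\mathbb R_{\rm an}$ either vanishes near $0$ or is asymptotic to $cr^e$ as $r\to0^+$, with $c\ne0$ and $e$ rational.

(D4) The structure generated by $\mathbb R_{\rm an}$ and the exponential function is o-minimal.

## 3 The possible patterns

We begin with the frequency. By (D4), the following lemma covers tame problems with any of the four penalties above.

**Lemma 3.1** *Assume that $\theta$ and the restrictions of the $f_i$ to compact boxes are definable in one o-minimal structure. Then $\rho=\lim N_k/k$ exists.*

*Proof.* Fix a compact box $K$ containing all iterates. For $r\in(0,1]$ and $\beta>0$, let $x(r,\beta)$ be the minimizer of $f_{\beta,r}$ over $K$ selected by the tie-breaking rule. This map is definable, and $x^k=x(r_k,\beta_k)$. Apply (D2) to

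$$A=\{(r,\beta)\mid g(x(r,\beta))>0\}.$$

For each rational $e$, the sign of $h_j(r)-r^{-e}$ is constant near $0$. Hence

$$\rho_j=\lim_{r\to0^+}\frac{\log h_j(r)}{\log(1/r)}\in[-\infty,+\infty]$$

exists for $j=1,\dots,l$. Since $N_k/k=\log\beta_k/\log(1/r_k)$, we obtain:

(∗) If a compact interval $T$ contains no $\rho_j$, then the points $(r_k,\beta_k)$ with $k$ large and $N_k/k\in T$ lie in one band. All these indices have the same $w_k$.

Suppose that $\liminf N_k/k<\limsup N_k/k$, and choose such an interval $T$, of positive length, strictly between these numbers. The increments of $N_k/k$ equal $(w_k-N_k/k)/(k+1)$ and tend to zero. So the sequence crosses the midpoint of $T$ infinitely often in each direction, starting from points of $T$. An upward step requires $w_k=1$ and a downward step requires $w_k=0$. This contradicts (∗). □

We can now prove the first half of the main result.

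**Theorem 3.2** *Let the problem be tame and $\theta$ semialgebraic. Then the pattern has a type $p/q$. Moreover, there are $\delta>0$ and optimal solutions $\bar x^0,\dots,\bar x^{q-1}$ such that*

$$\|x^k-\bar x^{\,k\bmod q}\|=O(2^{-\delta k}).$$

*Proof.* We keep the notation of the last proof and work in $\mathbb R_{\rm an}$. If $w$ ends in zeros, set $p=0$, $q=1$, $z_k=N_k$ and go to (d). Otherwise, by Lemma 2.2, both symbols occur infinitely often.

(a) *The frequency is rational.* By (D3), each $\rho_j$ is rational and $\log_2h_j(r_k)=\rho_jk+O(1)$. The limit $\rho$ is one of the $\rho_j$, since otherwise (∗) would make $w$ eventually constant. Write $\rho=p/q$ in lowest terms, with $0\le p\le q$, and define the integers $z_k=qN_k-pk$. Then

$$z_{k+1}-z_k=qw_k-p,\qquad \beta_k=2^{z_k/q}\,r_k^{-p/q}. \tag{2}$$

(b) *The sequence $(z_k)$ is bounded.* For large $k$ we have $\beta_k>h_j(r_k)$ when $\rho_j<\rho$, and $\beta_k<h_j(r_k)$ when $\rho_j>\rho$. There is also a constant $C$ such that, when $\rho_j=\rho$, the first inequality holds if $z_k>C$ and the second holds if $z_k<-C$.

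So all large indices with $z_k>C$ give points in one band, and have the same $w_k$. This value cannot be $1$: by (2), the sequence would then stay above $C$ and $w$ would end in ones. Hence $z_k>C$ implies $w_k=0$ for large $k$. Symmetrically, $z_k<-C$ implies $w_k=1$. Thus $(z_k)$ has bounded steps, does not increase above $C$, and does not decrease below $-C$. It is therefore bounded.

(c) *The pattern has type $p/q$.* By (D1), for each integer $z$ the indicator of $A$ at $(r,2^{z/q}r^{-p/q})$ takes a constant value $\chi(z)$ for small $r$. Only finitely many values of $z_k$ occur, so there is $k_0$ such that

$$w_k=\chi(z_k)\quad\text{for }k\ge k_0. \tag{3}$$

Consider the integers

$$d_k=N_{k+q}-N_k-p=(z_{k+q}-z_k)/q.$$

They satisfy $d_{k+1}-d_k=w_{k+q}-w_k\in\{-1,0,1\}$. If $d_k\neq0$ for all $k\ge k_0$, then they all have the same sign, and $(z_k)$ is unbounded. So $d_k=0$ for some $k\ge k_0$. Then $z_{k+q}=z_k$, and (3) gives $d_{k+1}=0$. By induction, $N_{k+q}-N_k=p$ for all large $k$. Lemma 2.2 excludes $p=q$.

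(d) *Convergence.* On each residue class modulo $q$, the sequence $z_k$ is eventually equal to a constant $z$. There $x^k=\xi(r_k)$, where $\xi(r)=x(r,2^{z/q}r^{-p/q})$ is bounded and definable. By (D3), $\xi$ has a limit $\bar x$ at $0$. By (D3) again, $\|\xi(r)-\bar x\|=O(r^\delta)$ for some $\delta>0$. The limit is optimal by Lemma 2.2. □

Step (c) is a discrete form of Poincaré's argument for circle maps with rational rotation number.

**The value of the frequency.** For a tame problem, let

$$v(t)=\min\{f_0(x)\mid g(x)\le t\}.$$

Near $0$ this function is finite, non-increasing and definable in $\mathbb R_{\rm an}$. It is right continuous at $0$ by (H1), and left continuous by (H2). Let $a$ and $b$ be the largest numbers in $(0,1]$ such that

$$v(0)-v(t)=O(t^a),\qquad v(-t)-v(0)=O(t^b)\qquad(t\to0^+).$$

By (D3) they exist and are rational, and an exponent smaller than $1$ gives the exact order.

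**Theorem 3.3** *For a tame problem and any $\theta$, there is a constant $C$ such that*

$$(1-a)k-C\le N_k\le(1-\min\{a,b\})k+C\quad\text{for all }k.$$

*In particular, if $a\le b$ and $\theta$ is semialgebraic, then the pattern has type $1-a$, and its period is the denominator of $a$.*

*Proof.* For the lower bound we may assume $a<1$. If $r$ is small and $f_{\beta,r}$ has a feasible minimizer, comparison with a point attaining $v(r)$ gives $v(0)\le v(r)+m\theta(1)\beta r$. Hence, for a constant $c>0$,

$$\beta\ge c\,r^{a-1}. \tag{4}$$

So $N_k-(1-a)k$ is bounded below on the indices with $w_k=0$. It falls by at most $1$ after such an index, and rises after the others. This proves the lower bound.

Now let $e=\min\{a,b\}$, so that $|v(t)-v(0)|\le L|t|^e$ near $0$. Choose $\tau>0$ with $m\theta(-\tau)\le\theta_0/2$. Let $k$ be large with $w_k=1$, and put $u=g(x^k)/r_k>0$. By Lemma 2.2, $ur_k$ is small. Comparing $x^k$ with a point attaining $v(-\tau r_k)$,

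$$v(ur_k)+\mu_k(\theta_0+\theta_1u)\le v(-\tau r_k)+\mu_k\theta_0/2.$$

Therefore

$$\mu_k\le L\,r_k^e\,\frac{\tau^e+u^e}{\theta_0/2+\theta_1u},$$

and the fraction is bounded for $u>0$. So $N_k-(1-e)k$ is bounded above on the indices with $w_k=1$. It rises by at most $1$ after such an index, and does not rise after the others. □

When $a\le b$ and $a<1$, inequality (4) shows that $\beta_k$ has the least order of growth compatible with feasible minimizers, although the algorithm does not know $a$.

**An example.** For $n\ge2$, consider

$$\text{minimize } -x_1\quad\text{subject to}\quad x_i^3-x_{i+1}\le0\ \ (i<n),\qquad x_n\le0,\qquad \|x\|^2-1\le0.$$

The last constraint gives (H0) and (H1). For small $|t|$, the value $v(t)$ is attained at $x_n=t$, $x_i=(x_{i+1}+t)^{1/3}$. This gives (H2), and $v(t)\sim-(2t)^{1/q}$ with $q=3^{n-1}$. Hence $a=b=1/q$. For every semialgebraic penalty, eventually exactly one iterate in every $3^{n-1}$ is feasible. The case $n=2$ is the Kuhn-Tucker cusp, with tail $110110\dots$.

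The example also shows that the factor $2$ in the update of $\beta$ cannot be lowered. With any smaller factor and $n$ large enough, (4) would allow only finitely many feasible iterates.

**One constraint.** In this case $a$ and $b$ determine the tail of the pattern up to a shift.

**Proposition 3.4** *Let the problem be tame, $m=1$, and $\theta$ semialgebraic. Then $p/q=0$ if $a=1$, and $p/q=1-\min\{a,b\}$ if $a<1$. For some integer $c_0$, we have $N_k=\lceil(pk+c_0)/q\rceil$ for all large $k$.*

*Proof.* Let $a=1$, let $k$ be large, and suppose that $t=f_1(x^k)>0$. Comparison with an optimal solution gives $v(t)+\mu_k\theta_0+\beta_k\theta_1t\le v(0)+\mu_k\theta_0$. Since $v(0)-v(t)\le Lt$, we get $\beta_k\le L/\theta_1$. So $\beta$ is doubled only finitely often.

Let $a<1$. By Theorem 3.3 we may assume $b<a$. For all $\beta$ and $r$, taking $t>0$ small gives

$$\min f_{\beta,r}\le v(t)+\beta r\theta_0+\beta t<v(0)+\beta r\theta_0.$$

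Since $v$ is monotone and $f_1$ is bounded on the feasible set, there is $c>0$ such that $f_0(x)\ge v(0)+c|f_1(x)|^b$ for all feasible $x$. Also $\theta(-u)\ge\theta_0-\min\{\theta_0,u\}\ge\theta_0-\theta_0^{1-b}u^b$ for $u\ge0$. So every feasible $x$ satisfies

$$f_{\beta,r}(x)\ge v(0)+\beta r\theta_0+|f_1(x)|^b\big(c-\theta_0^{1-b}\beta r^{1-b}\big).$$

A feasible minimizer therefore requires $\beta>c\,\theta_0^{b-1}r^{b-1}$. This is (4) with $b$ in place of $a$, and it gives $p/q=1-b$.

For the last assertion we may assume $p>0$. Adding the optimality inequalities for two weights shows that $\theta(f_1(x(r,\beta))/r)$ is non-increasing in $\beta$. Infeasibility means that this number exceeds $\theta_0$. So $\chi$ is non-increasing, and there is an integer $z^*$ such that $\chi(z)=1$ exactly when $z<z^*$. On the periodic tail, the largest $z_k$ is reached by a step up from below $z^*$, and the smallest by a step down from at least $z^*$. Thus $z^*-p\le z_k<z^*-p+q$, which is the assertion with $c_0=z^*-p$. □

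## 4 Problems with a prescribed pattern

Both constructions in this section use the objective $f_0=(x^2+y^2)/2$ on $\mathbb R^2$ and four polynomial constraints satisfied at the origin. The last one is $f_4=x^2+y^2-R$, with $R>8\theta_0$. Then (H0) and (H1) hold, and the origin is the only solution.

At a minimizer $(x,y)$ of $f_{\beta,r}$ with $\beta r\le1$, put $\ell_i=\beta\theta'(f_i/r)\in[0,\beta]$. Comparison with the origin, followed by (1), gives

$$x^2+y^2\le8\theta_0\beta r,\qquad \ell_4\le\frac{\theta_0}{R-8\theta_0}. \tag{5}$$

In the next proof, two constraints record the parameters $(\beta,r)$ in the position of the minimizer. A third is too small to move the minimizer appreciably, but its sign decides feasibility.

**Theorem 4.1** *Let $\theta$ be semialgebraic, and let $w$ have type $p/q$.*

*(i) Some polynomial problem with two variables and four constraints has pattern $w$.*

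*(ii) Some polynomial problem with four variables and four constraints has pattern $w$, and its $q$ limits in Theorem 3.2 are distinct.*

*Proof.* Define $N_k,\beta_k,r_k,\mu_k$ and $z_k=qN_k-pk$ from the given $w$. Then $z_k$ is eventually $q$-periodic, and $\mu_k=O(r_k^{1-p/q})$. By induction on $k$, it suffices to build a problem in which each minimizer of $f_{\beta_k,r_k}$ is infeasible exactly when $w_k=1$.

(a) *A scalar equation.* Fix $c>0$. For $\beta,r>0$, the equation

$$s=c\beta\,\theta'(-cs/r) \tag{6}$$

has a unique real solution $s(\beta,r)$, and it is positive. Indeed, the right side is continuous and non-increasing in $s$, and positive at $0$. By (1), $s^2\le\theta_0\beta r$. As $\beta$ increases, $s$ does not decrease, so $s/\beta$ does not increase. Hence

$$s(\kappa\beta,r)/s(\beta,r)\ \text{ lies between $1$ and $\kappa$, for every }\kappa>0. \tag{7}$$

Since $\theta'$ is monotone and semialgebraic, it takes only finitely many values more than once. Choose $c$ so large that none of these lies in $(0,\sqrt{\theta_0}/c]$. With $s_k=s(\beta_k,r_k)$, the number $\theta'(-cs_k/r_k)=s_k/(c\beta_k)$ lies in this interval. So the pair $(s_k,\beta_k)$ determines $r_k$, and these pairs are all distinct.

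(b) *Separating the iterations.* We have $s(\beta,r)=r\,s(\beta/r,1)$. The function $t\mapsto s(t,1)$ is semialgebraic, positive, non-decreasing and at most $\sqrt{\theta_0t}$. By (D3), applied in the variable $1/t$, it is asymptotic at infinity to $Dt^\gamma$, with $D>0$ and rational $\gamma\in[0,1/2]$. Thus $s_k\sim D\beta_k^\gamma r_k^{1-\gamma}$.

Take a positive integer $\nu$ with $\nu\gamma\in\mathbb Z$, and define the integers $I=\nu p\ge0$ and $J=\nu(q-q\gamma-p\gamma)>0$. Then

$$\phi_k:=s_k^I\beta_k^J\sim D^I\,2^{\nu(1-\gamma)z_k}.$$

Now $z_k\equiv-pk\pmod q$, and $p$ and $q$ are coprime. So $z_k$ takes different values on different residue classes, and $\phi_k$ converges along these classes to $q$ distinct positive numbers $\bar\phi_0,\dots,\bar\phi_{q-1}$.

The points $(s_k,\phi_k)$ are distinct, have $s_k>0$, and accumulate only at the points $(0,\bar\phi_j)$. Since $w_k$ is eventually constant on each class, the sets

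$$\{(s_k,\phi_k)\mid w_k=0\}\quad\text{and}\quad\{(s_k,\phi_k)\mid w_k=1\}$$

have disjoint compact closures. By the Weierstrass approximation theorem, some polynomial $Q$ is negative on the first closure and positive on the second. By compactness there is $\delta\in(0,1)$ such that, for every $k$,

$$\Big|\frac{x}{s_k}-1\Big|\le\delta,\quad \Big|\frac{B}{\beta_k}-1\Big|\le\delta\quad\Longrightarrow\quad \operatorname{sign}Q(x,x^IB^J)=2w_k-1. \tag{8}$$

Decrease $\delta$ so that the intervals $[(1-\delta)^{I+J}\bar\phi_j,\,(1+\delta)^{I+J}\bar\phi_j]$ are also disjoint.

(c) *The problem.* Choose an integer $M$ with $(M-2)(1-p/q)\ge2$. For $\epsilon>0$, put

$$B(x,y)=\frac{y}{\epsilon\theta_1x^M},\qquad G(x,y)=x^L\,Q\big(x,\,x^IB(x,y)^J\big),$$

where $L$ is so large that $G$ is a polynomial divisible by $x^{M+1}$. Then $\nabla G=x^M(G_1,G_2)$ with polynomials $G_1,G_2$. For $\eta>0$, take the constraints

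$$f_1=-cx,\qquad f_2=-\epsilon x^My,\qquad f_3=\eta\,G(x,y),\qquad f_4=x^2+y^2-R.$$

Let $(x,y)$ minimize $f_{\beta_k,r_k}$. By (5) it lies in a fixed disc, and

$$|x|^{M-2}\le Cr_k,\qquad \beta_k|x|^{M-2}\le C,\qquad |f_2|/r_k\le C\epsilon, \tag{9}$$

with $C$ independent of $k,R,\epsilon,\eta$. The stationarity conditions are

$$x\big[1+2\ell_4-x^{M-2}(\epsilon M\ell_2y-\eta\ell_3xG_1)\big]=c\beta_k\theta'(-cx/r_k),$$

$$y=\epsilon\theta_1\beta_kx^M\left[\frac{\theta'(f_2/r_k)-(\eta/\epsilon)\,\theta'(f_3/r_k)\,G_2}{\theta_1(1+2\ell_4)}\right].$$

Choose first $R$ large, then $\epsilon$ small, which fixes $G$, and then $\eta$ small. By (5), (9) and the continuity of $\theta'$, both square brackets become as close to $1$ as we wish, uniformly over all $k$ and all minimizers.

The first equation now says that $x=s(\kappa\beta_k,r_k)$ with $|\kappa-1|\le\delta$. So $|x/s_k-1|\le\delta$ by (7). The second says that $|B(x,y)/\beta_k-1|\le\delta$. In particular $x,y>0$, and $f_1,f_2,f_4$ are negative. By (8), $f_3$ has the sign of $2w_k-1$, as required. The minimizers with $w_k=0$ are interior and tend to the origin, so (H2) holds. This proves (i).

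(d) *Distinct limits.* Introduce $u\in\mathbb R^2$ and the polynomials

$$\psi_1=(\|u\|^2-1)^2,\qquad \psi_2=\big(x^{MJ}(u_2-x^IB(x,y)^Ju_1)\big)^2.$$

Add $\psi_1+\psi_2$ to $f_0$, and add $\psi_1$ to $f_4$. For every $(x,y)$, some unit vector $u$ makes both polynomials vanish. So the new minimizers are exactly the points $(x,y,u)$ where $(x,y)$ is an old minimizer, $\|u\|=1$ and $u_2/u_1=x^IB(x,y)^J$. The pattern and the hypotheses are preserved. Along the $j$th residue class, the limit of $u_2/u_1$ lies in the $j$th of the disjoint intervals chosen in (b). This proves (ii). □

**The penalty $\log(1+e^t)$.** For tame problems, Lemma 3.1 and Theorem 3.3 give a frequency in $[0,1)$. Every value in this range occurs: $0$ by [10], and the others by the next theorem.

**Theorem 4.2** *Let $\theta(t)=\log(1+e^t)$ and $\rho\in(0,1)$. There is a polynomial problem with real coefficients, two variables and four constraints for which*

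$$N_k=\rho\,\big(k-\log_2(k+1)\big)+O(1).$$

*Its pattern is not eventually periodic, even when $\rho$ is rational.*

*Proof.* Put $\lambda=(3+\rho)/(1+\rho)\in(2,3)$, so that $\lambda-3=\rho(1-\lambda)$. Choose an integer $M$ with $(M-2)(1-\rho)\ge2$, and take

$$f_1=-x,\qquad f_2=-\lambda x-y,\qquad f_3=\eta x^My^2(y-x^3),\qquad f_4=x^2+y^2-9\theta_0.$$

The points $(x,x^3/2)$ with small $x>0$ give (H2). By (5), $\ell_4\le1$. The $k$th iterate satisfies $A_1x=\ell_1+\lambda\ell_2$ and $A_2y=\ell_2$, where

$$A_1=1+2\ell_4+\eta\ell_3x^{M-2}y^2\big(My-(M+3)x^3\big),\qquad A_2=1+2\ell_4+\eta\ell_3x^M(3y-2x^3).$$

Let $\Delta_k=N_k-\rho(k-\log_2(k+1))$. Below, $\asymp$ means equality up to positive factors bounded above and below in terms of $\rho$ alone.

Suppose first that $A_1,A_2\in[1/2,4]$ at iteration $k$. Then $x,y>0$ and $\ell_2\le\ell_1$. Put $u=x/r_k$. Since $\theta'(-t)\asymp e^{-t}$ for $t\ge0$, we get

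$$x\asymp\beta_ke^{-u},\qquad y\asymp\beta_ke^{-\lambda u-y/r_k}.$$

The first relation gives $ue^u\asymp\beta_k/r_k\in[2^k,4^k]$, so $u\asymp k+1$. The second then gives $y/r_k=O(ue^{(1-\lambda)u})=O(1)$. Hence $y\asymp\beta_k^{1-\lambda}x^\lambda$, and

$$y/x^3\asymp(\beta_kx^\rho)^{1-\lambda}\asymp2^{(1-\lambda)\Delta_k}.$$

The iterate is infeasible exactly when $y>x^3$. So there is $C_0>0$, depending only on $\rho$, such that

$$\Delta_k>C_0\ \Rightarrow\ w_k=0,\qquad \Delta_k<-C_0\ \Rightarrow\ w_k=1. \tag{10}$$

We now prove by induction that $|\Delta_k|\le C_0+1$, starting from $\Delta_0=0$. The bound at $k$ gives $\mu_k\le2^{C_0+1}r_k^{1-\rho}$. By (5), $\beta_k|x|^{M-2}$ is then bounded by a constant independent of $k$ and $\eta$. For a fixed small $\eta$ we thus have $A_1,A_2\in[1/2,4]$, and (10) applies. Since $\Delta_{k+1}-\Delta_k\in(w_k-1,w_k]$, the bound holds at $k+1$.

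Finally, an eventually periodic pattern would make $N_k-\rho k$ bounded. □

## 5 The convex case

For convex problems with a Slater point and a nonempty compact solution set, the pattern ends in zeros [10, Theorem 4.4]. We show that there is no other restriction, whatever the penalty. The lemma below is a variant of Wiener's classical argument on the density of translates.

**Lemma 5.1** *The sequences $(\theta'(-2^kd))_{k\ge0}$, $d>0$, span a dense subspace of the space of null sequences with the supremum norm.*

*Proof.* They are null sequences by (1). By the Hahn-Banach theorem, it suffices to show that an absolutely summable sequence $(c_k)$ annihilating all of them is zero.

For $j\in\mathbb Z$, put $\pi_j=\theta'(-2^j)-\theta'(-2^{j+1})\ge0$. Then $\sum_j\pi_j=\theta_1>0$, and $\sum_kc_k\pi_{k+j}=0$ for every $j$. Multiplying by $\zeta^{-j}$ and summing over $j$,

$$\Big(\sum_{k\ge0}c_k\zeta^k\Big)\Big(\sum_{j\in\mathbb Z}\pi_j\zeta^{-j}\Big)=0\qquad\text{for }|\zeta|=1.$$

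The second factor is nonzero near $\zeta=1$. So the first, which is holomorphic in the unit disc and continuous on its closure, vanishes on a boundary arc. By the reflection principle it vanishes identically. □

**Theorem 5.2** *For any $\theta$, every binary sequence ending in zeros is the pattern of a strictly convex quadratic program with linear constraints, a bounded feasible set and a Slater point.*

*Proof.* The weights $\beta_k$ defined by $w$ are bounded. Applying Lemma 5.1 to $(w_k/\beta_k)$, we find $n$, numbers $d_1,\dots,d_n>0$ and $\alpha\in\mathbb R^n$ such that

$$\Big|\beta_k\sum_{l=1}^n\alpha_l\,\theta'(-2^kd_l)-w_k\Big|\le\frac14\quad\text{for all }k.$$

For $\epsilon>0$, minimize $\|x\|^2/2$ subject to

$$-\epsilon x_l-d_l\le0,\qquad \epsilon^2(x_l-1)\le0\qquad(l=1,\dots,n),\qquad \epsilon^2(\alpha^Tx-\epsilon/2)\le0.$$

The origin is a Slater point, and (H0)–(H2) hold. The minimizer of $f_{\beta_k,r_k}$ satisfies

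$$x_l=\epsilon\beta_k\,\theta'\big(-2^k(d_l+\epsilon x_l)\big)+O(\epsilon^2),$$

uniformly in $k$. In particular $x=O(\epsilon)$, so the first $2n$ constraints hold strictly for small $\epsilon$.

The function $t\mapsto\theta'(-e^t)$ is uniformly continuous, because it is continuous and has finite limits at $\pm\infty$. Hence $x_l/\epsilon-\beta_k\theta'(-2^kd_l)\to0$ as $\epsilon\to0$, uniformly in $k$. For small $\epsilon$ we get $|\alpha^Tx/\epsilon-w_k|<1/2$ for all $k$. So the last constraint is violated exactly when $w_k=1$. □

These programs satisfy the Mangasarian-Fromovitz condition. Together with [10, Theorem 3.5], this shows that the patterns of continuously differentiable problems satisfying that condition are exactly the sequences ending in zeros.

**Convergence of the sequence.** Gonzaga and Castillo leave open the convergence of the whole sequence in the non-convex case. For tame problems, semialgebraic penalties and our tie-breaking rule, Theorems 3.2 and 4.1 describe what happens. If only finitely many iterates are infeasible, as under their hypotheses, then $q=1$ and the sequence converges R-linearly. In general it converges R-linearly to a cycle, and cycles of every length occur.

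We have not classified the patterns of problems with only two or three constraints. Our results also do not cover local minimizations started at the previous iterate, since $x^k$ is then no longer a function of $(\beta_k,r_k)$ alone.
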